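# An Octachotomy for Agnostic List Transductive Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In list transductive online learning, the learner sees $T$ instances in advance and then predicts a list of $L$ labels for each of them in turn. Hanneke and Shaeiri (2025) proved that the realizable problem has three possible rates, and that the agnostic regret is either linear or $\widetilde O(\sqrt T)$. We determine the agnostic minimax regret of every concept class up to constant factors, for every list size and every label space. Exactly eight rates occur:
$$0,\qquad 1,\qquad \log\log T,\qquad \sqrt{\log T},\qquad \log T,\qquad \log^{3/2}T,\qquad \sqrt T,\qquad T.$$
Each rate is characterized by the finiteness of combinatorial dimensions, and all eight appear already with three labels and lists of size two. The main tool is an aggregation rule for lists that places its weights on pairs of experts.

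## 1. Introduction

Predicting a short list of labels is natural whenever a single guess is unreliable. Lists are also a basic tool in learning theory. They underlie the characterization of multiclass PAC learnability (Brukhim et al., 2022), and they now have a PAC theory (Charikar & Pabbaraju, 2023; Pabbaraju, 2026) and an online theory (Moran et al., 2023) of their own.

Suppose that a technician receives the week's repair appointments in advance and can carry $L$ spare parts to each one. After every visit she learns which part was needed. She would like to be prepared as often as the best diagnostic rule in some class, although every rule may sometimes be wrong. Each rule names only one part, so she has some room to hedge. How much is that room worth?

This is the agnostic setting of *list transductive online learning*, introduced by Hanneke and Shaeiri (2025). They showed that the minimax number of mistakes in the realizable setting is $\Theta(1)$, $\Theta(\log T)$ or $\Theta(T)$. In the agnostic setting they characterized when the regret is sublinear and bounded it by $\widetilde O(\sqrt T)$. For $L=1$, two different concepts already force regret $\Omega(\sqrt T)$, so this bound is nearly tight. For $L\ge2$ that lower bound fails, and the true rates were unknown.

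We answer the following questions completely.

- Which growth rates can the agnostic minimax regret have?
- Which combinatorial properties of the class decide among them?

### 1.1. Related Work

**Transductive Online Learning.** The model goes back to Ben-David et al. (1997). The realizable trichotomy was proved for finite label spaces by Hanneke et al. (2023b) and for arbitrary ones by Hanneke et al. (2024). The latter paper introduced the method of counting shattered sequences, which we use repeatedly. Hanneke and Shaeiri (2026) use a variant that ignores the order of the instances.

**List Online Learning.** Moran et al. (2023) characterized list learnability when the instances are not known in advance. They observed that, for $L=2$, the class $\{0,1\}^{\mathcal X}$ has no regret while $\{0,1\}^{\mathcal X}\cup\{2,3\}^{\mathcal X}$ has regret $\Omega(\sqrt T)$. They asked for the optimal regret of each class in their model. Our twin trees generalize their example. Our eluder trees are a list version of the combinatorial eluder dimension (Russo & Van Roy, 2013; Li et al., 2022).

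**Sharp and Fast Rates.** For single predictions and classes of finite Littlestone dimension, regret $O(\sqrt T)$ without a logarithmic factor is due to Alon et al. (2021) for binary labels and to Ashkezari and Ben-David (2026) for arbitrary labels. Section A.1 follows their plan of duality and chaining. It uses the one-sided experts of Hanneke et al. (2023a) and an information bound in the style of Russo and Van Roy (2016). Regret independent of the horizon is classical for mixable losses (Vovk, 1998), and Neu and Zhivotovskiy (2020) obtained it by allowing abstention. In our aggregation rule, an unused place in a list plays a similar role.

### 1.2. Overview of the Main Results

#### 1.2.1. The Eight Rates

The classification uses three kinds of trees, defined formally in Section 2.3. A *Littlestone tree* branches $L+1$ ways. An *eluder tree* branches $L$ ways and has one more realizable label at every node. A *twin tree* describes two competitors that keep offering different lists of size $L$.

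The largest depths of shattered Littlestone and eluder trees are $\mathrm{LD}$ and $\mathrm{EL}$. If each level must use a single instance, the three kinds of trees give $\mathrm D$, $\mathrm E$ and $\mathrm W$, respectively. The match dimension $\mathrm M$ measures twin trees that may also contain idle rounds, and the tournament dimension $\mathrm J$ measures binary trees of matches. Finally, $\mathrm K$ is the supremum of the number of labels that the class uses on one instance.

**Theorem 1.1.** *For every $\mathcal Q=(\mathcal X,L,\mathcal Y,\mathcal C)$, the minimax expected regret is given by the first line that applies:*
$$
\mathbf R^\star(\mathcal Q,T)=
\begin{cases}
\Theta(T), & \mathrm D=\infty,\\
\Theta(\sqrt T), & \mathrm W=\infty,\\
\Theta(\log^{3/2}T), & \mathrm J=\infty,\\
\Theta(\log T), & \max\{\mathrm{LD},\mathrm E,\mathrm K\}=\infty,\\
\Theta(\sqrt{\log T}), & \mathrm M=\infty,\\
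\Theta(\log\log T), & \mathrm{EL}=\infty,\\
\Theta(1), & \mathrm K>L,\\
0, & \mathrm K\le L.
\end{cases}
$$
*For every $L\ge2$, all eight cases occur with $|\mathcal Y|=L+1$.*

The first line is due to Hanneke and Shaeiri (2025). The other seven subdivide the classes covered by their $\widetilde O(\sqrt T)$ bound.

#### 1.2.2. Proof Techniques

A Littlestone, twin or eluder tree of depth $n$ forces regret of order $n$, $\sqrt n$ or $\log n$, respectively. If each level uses a single instance, the adversary can afford depth polynomial in $T$. Otherwise it announces every node in advance and can afford depth $\log T$. A tournament places about $\log T$ matches one after another, each worth $\sqrt{\log T}$. Its schedule stays short because the next match depends only on who won the earlier ones.

The harder part is to show that the adversary has no other resources. When two experts offer different full lists, one of the listed labels would bring the pair closer to exhausting its twin trees. The learner can cover that label slightly less and spend the saved probability on hedging. Carrying this out for all pairs at once gives our aggregation rule, Lemma A.4. Its learning rate is of order $1/\sqrt m$ when twin trees have depth at most $m$.

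This rule leads directly to the bound $\log^{3/2}T$. For the four positive rates below it, we divide time into periods. In each period the learner either gains on the comparator or confines it to a subclass of smaller dimension.

### 1.3. Organization

Section 2 gives the definitions. Section 3 assembles the proof of the theorem and proves the lower bounds, and Section 4 concludes. Appendix A proves the upper bounds. Appendix B contains two arguments that are needed only for finite label spaces. Appendix C gives an example of each rate.

## 2. Notations, Definitions, and Preliminaries

### 2.1. Notations

We write $[n]=\{1,\dots,n\}$. For $V\subseteq\mathcal Y^{\mathcal X}$, let $V(x)=\{c(x):c\in V\}$. For a set $S$ of examples $(x,y)$, let $V_S$ be the set of concepts in $V$ that agree with $S$, and put $V_{x\to y}=V_{\{(x,y)\}}$. We say that $V$ *realizes* $S$ if $V_S\ne\emptyset$. Asymptotic notation refers to $T\to\infty$, and its constants depend only on $\mathcal Q$.

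### 2.2. List Transductive Online Learning Framework

A problem $\mathcal Q=(\mathcal X,L,\mathcal Y,\mathcal C)$ consists of a nonempty instance space, a list size, a label space with $|\mathcal Y|\ge L$, and a nonempty class $\mathcal C\subseteq\mathcal Y^{\mathcal X}$. The adversary fixes $(x_1,y_1),\dots,(x_T,y_T)$ and announces the instances. In round $t$ the learner draws a list of $L$ labels, sees $y_t$, and errs if $y_t$ is not in the list.

Only the inclusion probabilities matter. We therefore define a *strategy* as a rule that maps the information available in round $t$ to a function $q_t:\mathcal Y\to[0,1]$ with $\sum_yq_t(y)\le L$. An *expert* is a $\{0,1\}$-valued strategy $a$, and $A_t$ denotes its list. A round is a *hit* for the expert if $y_t\in A_t$, and a *miss* otherwise. A list is *full* if it has $L$ labels.

Every strategy can be *rounded* to a random expert with the same inclusion probabilities. Lay intervals of lengths $q_t(y)$ end to end, and select those that meet a uniformly shifted copy of $\mathbb Z$. Padding the resulting list to size $L$ can only help.

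For a concept $c$, put $z_t=\mathbf 1\{c(x_t)=y_t\}$ and
$$U(q,c)=\sum_t z_t\,(1-q_t(y_t)),\qquad Z(q,c)=\sum_t(1-z_t)\,q_t(y_t),\qquad \mathrm{Reg}_\delta=U-(1-\delta)Z .$$
We call the rounds counted by $U$ *upsets* and those counted by $Z$ *wins*. We use the same notation with an expert $a$ in place of $c$, taking $z_t=a_t(y_t)$. The expected regret is $\mathrm{Reg}_0$, so
$$\mathbf R^\star(\mathcal Q,T)=\sup_{x_1,\dots,x_T}\ \inf_q\ \sup_{y_1,\dots,y_T,\ c\in\mathcal C}\mathrm{Reg}_0(q,c).$$

### 2.3. Combinatorial Complexity Parameters

All trees are finite and rooted. Internal nodes carry instances, and the edges leaving a node carry distinct labels, so a path determines a set of examples. A tree is *level-constrained* if all internal nodes on a level carry the same instance. Put $\mathrm K=\sup_x|\mathcal C(x)|$.

**Definition 2.1** (Littlestone and Eluder Trees). A *Littlestone tree* of depth $n$ is a perfect $(L+1)$-ary tree of depth $n$. An *eluder tree* of depth $n$ is a perfect $L$-ary tree of depth $n$ in which every internal node has one additional edge, its *thorn*, leading to a leaf. A class *shatters* such a tree if it realizes every root-to-leaf path.

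Let $\mathrm{LD}$ and $\mathrm{EL}$ be the suprema of the depths of the Littlestone and eluder trees shattered by $\mathcal C$. Let $\mathrm D$ and $\mathrm E$ be the corresponding suprema over level-constrained trees. Thus $\mathrm D$ is the Level-constrained $(L+1)$-Littlestone dimension of Hanneke and Shaeiri (2025).

**Definition 2.2** (Twin Trees). A *twin node* carries an instance and two different full lists $A^0,A^1$. It has one edge for each label in $A^0\cup A^1$. A *twin tree* of depth $n$ has only twin nodes, $n$ on each root-to-leaf path. A path determines two *transcripts* $S^0,S^1$, where $S^i$ contains the examples of the path whose label lies in the list $A^i$ of their node. A class *shatters* the tree if it realizes each transcript of each path. Let $\mathrm W$ be the supremum of the depths of the level-constrained twin trees shattered by $\mathcal C$.

With infinitely many labels, the adversary can neutralize a round by playing a label that the learner cannot guess. With finitely many, it uses a label on which both competitors agree. The next two definitions reflect this difference.

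**Definition 2.3** (Matches). An *idle node* has one child. If $\mathcal Y$ is infinite, its edge is blank. If $\mathcal Y$ is finite, its edge has a label, and the resulting example is added to both transcripts.

An *$m$-match* is a level-constrained tree of twin and idle nodes with two properties. Every level of internal nodes contains a twin node. Every root-to-leaf path contains exactly $m$ twin nodes and ends directly after the last one. Let $\mathrm M$ be the supremum of the $m$ for which $\mathcal C$ realizes all transcripts of some $m$-match.

An $m$-match has at most $(2L)^m$ leaves and at most $(2L)^m$ twin nodes, hence at most $(2L)^m$ levels. A *submatch* is obtained by taking the subtree below a node, cutting each path after a fixed number of twin nodes, and contracting the levels that have no twin node.

**Definition 2.4** (Tournaments). The *card* of a match is the match itself if $\mathcal Y$ is finite. If $\mathcal Y$ is infinite, it is the match with its labels and lists erased.

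The only $(m,0)$-*plan* is empty, and every nonempty class *hosts* it. An $(m,k+1)$-plan is a triple $(\mathcal M,\sigma_0,\sigma_1)$ consisting of the card of an $m$-match and two $(m,k)$-plans. A class $V$ hosts this plan if there is a match with card $\mathcal M$ such that $V_{S^i}$ hosts $\sigma_i$ for every root-to-leaf path and each $i\in\{0,1\}$. Let $\mathrm J$ be the supremum of the $m$ for which $\mathcal C$ hosts an $(m,m)$-plan.

Hosting passes to superclasses. A plan can be truncated to smaller $m$ and $k$, and every host of the plan also hosts its truncation.

## 3. Agnostic Setting

*Proof of Theorem 1.1.* If $\mathrm K\le L$, all the other parameters vanish. The list $\mathcal C(x_t)$ then gives regret at most $0$, and the regret is nonnegative on realizable sequences.

In the remaining cases, the lower bounds are Lemmas 3.2 and 3.3. The upper bound in the first line is trivial. Lemmas A.1, A.7 and A.9 give the second, third and fourth lines, and Lemma A.10 gives the fifth, sixth and seventh. Proposition C.1 provides the examples. ∎

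### 3.1. Lower Bounds from Trees

Our adversaries draw labels at random, independently of the learner. If $y_t$ is conditionally uniform on $j$ labels, the learner's expected gain $q_t(y_t)$ is at most $L/j$. An adversary may *stop* at any time by choosing its comparator and playing the comparator's labels in all remaining rounds. Stopping does not reduce the regret.

**Lemma 3.1.** *An adversary that walks down a shattered tree of depth $n$, playing the instances of the nodes it visits, can force the following expected regret:*

*(a) $n/(L+1)$ on a Littlestone tree, with one round per node;*

*(b) $\Omega(\sqrt n)$ on a twin tree, with one round per node;*

*(c) $h/2$ on an eluder tree, with $h=\lfloor\log_{L+1}n\rfloor$ rounds per node.*

*Proof.* (a) Follow uniformly random edges. The resulting path is realizable.

(b) Follow uniformly random edges, and let $G^i$ count the rounds whose label lies in $A^i$. The learner's expected gain is at most $\mathbb EG^0=\mathbb EG^1$. Call a side with the larger count the *winner*. Against any concept that agrees with the winner's transcript, the expected regret is at least $\frac12\mathbb E|G|$, where $G=G^0-G^1$.

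Given the past, each increment of $G$ is symmetric, lies in $\{-1,0,1\}$, and is nonzero with probability at least $2/(L+1)$. Hence $\mathbb EG^2\ge2n/(L+1)$ and $\mathbb EG^4\le3n^2$. Hölder's inequality gives $\mathbb E|G|\ge(\mathbb EG^2)^{3/2}/(\mathbb EG^4)^{1/2}=\Omega(\sqrt n)$.

(c) At each node, draw uniformly from its $L+1$ labels for as long as the thorn appears. Once another label appears, repeat it for the rest of the $h$ rounds and follow its edge. If the thorn appears $h$ times, follow the thorn and stop.

A concept that agrees with the path is right whenever the label is not a thorn. In expectation, these rounds already match the learner's gain. If the walk ends in a thorn, the concept is right $h$ more times. This happens with probability $1-(1-(L+1)^{-h})^n\ge1/2$. ∎

### 3.2. Lower Bounds $T$, $\sqrt T$, $\log T$, and $1$

**Lemma 3.2.** *The regret is $\Omega(T)$ if $\mathrm D=\infty$, and $\Omega(\sqrt T)$ if $\mathrm W=\infty$. It is $\Omega(\log T)$ if $\mathrm E=\infty$ or $\mathrm K=\infty$, and $\Omega(1)$ if $\mathrm K>L$.*

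*Proof.* The instances of a level-constrained tree can be announced in advance. Apply Lemma 3.1 with $n=T$ for $\mathrm D$ and $\mathrm W$, and with $n=\lfloor\sqrt T\rfloor$ for $\mathrm E$. If $\mathrm K>L$, apply part (a) with $n=1$.

Suppose that $\mathrm K=\infty$. Let $b=2L+1$ and $h=\lfloor\log_bT\rfloor$. Repeat one instance $x$ that has a set $Y_0\subseteq\mathcal C(x)$ of size $b^h$. In phase $j\in[h]$, draw $|Y_{j-1}|/b$ labels from $Y_{j-1}$ without replacement, and let $Y_j$ be the set drawn. The learner's expected gain in a phase is at most $L/(b-1)=1/2$. The label in $Y_h$ appears in all $h$ phases, so the regret is at least $h/2$. ∎

### 3.3. Lower Bounds $\log^{3/2}T$, $\log T$, $\sqrt{\log T}$, and $\log\log T$

The adversary now announces more instances than it will use and *passes* the unused rounds. If $\mathcal Y$ is infinite, it passes by drawing uniformly from $LT$ labels. The learner's total expected gain from such rounds is at most $1$. If $\mathcal Y$ is finite, it passes with a label on which its eventual comparator is right, which costs nothing. Lemma B.1 shows that the trees and plans below can be chosen so that such labels exist.

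**Lemma 3.3.** *The regret is $\Omega(\log T)$ if $\mathrm{LD}=\infty$, and $\Omega(\log\log T)$ if $\mathrm{EL}=\infty$. It is $\Omega(\sqrt{\log T})$ if $\mathrm M=\infty$, and $\Omega(\log^{3/2}T)$ if $\mathrm J=\infty$.*

*Proof.* Let $n=\lfloor\log_{4L}T\rfloor$. For $\mathrm{LD}$ and $\mathrm{EL}$, take a shattered tree of depth $n$ and announce its internal nodes in depth-first order, repeating each one as Lemma 3.1 requires. This takes at most $T$ rounds. Walk down the tree and pass the nodes off the path.

For $\mathrm M$, announce the levels of an $n$-match. Play the twin nodes as in Lemma 3.1(b). Pass the idle nodes, using their labels if $\mathcal Y$ is finite.

For $\mathrm J$, take a hosted $(n,n)$-plan. The schedule of $(\mathcal M,\sigma_0,\sigma_1)$ consists of the levels of $\mathcal M$, then the schedule of $\sigma_0$, and then that of $\sigma_1$. The total length is at most $2^n(2L)^n\le T$. Play the match, and let $i$ be its winner. Restrict the class to the winner's transcript, pass until the schedule of $\sigma_i$ begins, and recurse. Stop after $n$ matches. Some concept agrees with all $n$ winning transcripts, and each match contributes $\Omega(\sqrt n)$ to the expected regret against it. ∎

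## 4. Conclusion, Discussion, and Future Directions

The agnostic problem has eight rates where the realizable problem has three. Lists are responsible for the difference. When $L=1$, two distinct concepts already give $\mathrm W=\infty$, and only the rates $0$, $\sqrt T$ and $T$ remain.

Our bounds are tight in $T$, but we have not optimized their dependence on the dimensions, which is especially large for $\mathrm J$. Finding the right dependence is a natural next step. One may also ask for the corresponding classification when lists are replaced by other prediction sets, such as the intervals proposed by Hanneke and Shaeiri (2025).

## A. Upper Bounds Proofs

Throughout, $\mathrm K>L$ and $T$ is sufficiently large. We fix the announced sequence and let $X$ be its set of instances. All trees and plans use only instances from $X$, which can only lower the parameters.

### A.1. Upper Bound $\sqrt T$

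Part (b) of the following lemma is needed in Section A.5.

**Lemma A.1.** *(a) If $\mathrm D<\infty$, then $\mathbf R^\star(\mathcal Q,T)=O(\sqrt T)$.*

*(b) If $\mathrm{LD}<\infty$, then for every $n\ge1$ there is a strategy that does not use future instances and, on every finite sequence, has regret $O(\sqrt n)$ against every concept that errs at most $n$ times.*

*Proof.* **Duality.** The strategies form a convex set that is compact in the product topology. The regret on a fixed sequence against a fixed concept is affine and continuous. By the minimax theorem and the finite intersection property, it suffices to achieve the bound in expectation under an arbitrary finitely supported distribution on the relevant pairs of a sequence and a concept $c$.

Let $P_t$ be the law of $y_t$ given what the learner has seen, and let $f^0$ list the $L$ most likely labels. In (a), put $\ell=T$. In (b), let $\ell$ be $n$ plus the expected loss of $f^0$. In both cases $\ell$ bounds the expected losses of $f^0$ and of $c$. We show that $f^0$ has expected regret $O(\sqrt\ell)$. In (b) this implies $\ell\le2n+O(\sqrt\ell)$, and hence $\ell=O(n)$.

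**Advised experts.** Fix $p\in(0,1]$. An advised expert keeps a class $V$, initially $\mathcal C$, and tosses a coin of bias $p$ in each round. If it misses and the coin shows heads, it is told the bit $z_t$. If that bit is $1$, it replaces $V$ by $V_{x_t\to y_t}$. Thus $c\in V$ at all times.

In (b), it uses the list of the Standard Optimal Algorithm (SOA; Moran et al., 2023). This consists of the labels $y$ for which $V_{x_t\to y}$ is nonempty and has the same dimension $\mathrm{LD}$ as $V$. There are at most $L$ such labels. Each update lowers the dimension, so $p\,\mathbb EU\le\mathrm{LD}$.

In (a), say that a class shatters a sequence if it shatters a level-constrained Littlestone tree with those levels. Let $\psi_t(V)=\sum p^{|\sigma|}$, summed over the subsequences $\sigma$ of $(x_{t+1},\dots,x_T)$ that $V$ shatters, including the empty one. Then $\psi_t(V)\ge1$ and $\psi_0(\mathcal C)\le(1+pT)^{\mathrm D}$.

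Write $\psi_t(V)=\psi'+\psi''$, where $\psi''$ collects the subsequences shattered by $V_{x_t\to y}$ for more than $L$ labels $y$. Then $\psi_{t-1}(V)=\psi'+(1+p)\psi''$. Let $\psi'_y$ be the part of $\psi'$ that $V_{x_t\to y}$ shatters, so that $\sum_y\psi'_y\le L\psi'$. The expert lists the at most $L$ labels with $\psi'_y>\frac L{L+1}\psi'$.

The potential never increases. After an upset, its expectation over the coin is at most
$$\psi'+\psi''-\frac{p\,\psi'}{L+1}\le\Bigl(1-\frac p{L+1}\Bigr)\psi_{t-1}(V).$$
Taking logarithms gives $p\,\mathbb EU\le(L+1)\mathrm D\ln(1+pT)$.

For $1\le j\le\log_2\ell$, let $f^j$ be the advised expert with $p=2^j/\ell$, and let $B_j$ be its string of advice bits. Let $B_0$ be empty. For a suitable constant $C\ge1$,
$$\mathbb EU(f^j,c)\le u_j:=C(j+1)2^{-j}\ell\qquad(j\ge0).$$
Note that $u_j\le u_{j-1}\le2u_j$. In expectation, $B_j$ has $O(j)$ ones and at most $2^j$ zeros. Coding each of the symbols "1" and "end" with probability $2^{-j-2}$ shows that its entropy is $H(B_j)=O(j^2)$.

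**Chaining.** Suppose that $\mathbb EZ(f^j,c)>u_{j-1}$ for some $j\ge1$. End the chain at the first such $j$, and replace $f^j$ by $(1-s)f^{j-1}+sf^j$, where $s=u_{j-1}/\mathbb EZ(f^j,c)$. This last member has $\mathbb EZ\ge u_{j-1}\ge\mathbb EU$, so its expected regret is at most $0$. If there is no such $j$, the last member has expected regret $O(1+\log\ell)$. In either case, every member satisfies
$$\mathbb E\sum_t|f^j_t(y_t)-z_t|=\mathbb E(U+Z)\le8u_j.$$

Let $\Delta^j_t=f^j_t-f^{j-1}_t$. Let $P^j_t$ be the law of $y_t$ given the learner's information, all the coins, $B_{j-1}$ and $B_j$. These data determine $\Delta^j_t$. The coins are independent of the sequence, so the chain rule gives
$$\sum_t\mathbb E\,\mathrm{KL}(P^j_t\|P_t)\le H(B_{j-1})+H(B_j)=O(j^2).$$
For distributions $P,P'$, we have $P'-P=2\sqrt{P'}(\sqrt{P'}-\sqrt P)-(\sqrt{P'}-\sqrt P)^2$ and $\sum(\sqrt{P'}-\sqrt P)^2\le\mathrm{KL}(P'\|P)$. Hence, for $|\Delta|\le1$,
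$$\langle P'-P,\Delta\rangle\le2\sqrt{\langle P',\Delta^2\rangle\,\mathrm{KL}(P'\|P)}+\mathrm{KL}(P'\|P).$$
By Cauchy–Schwarz,
$$\mathbb E\sum_t\bigl(\Delta^j_t(y_t)-\langle P_t,\Delta^j_t\rangle\bigr)\le O\bigl(j\sqrt{u_j}+j^2\bigr).$$
The right side sums over $j$ to $O(\sqrt\ell)$. Also $\sum_j\langle P_t,\Delta^j_t\rangle\le0$, because $f^0_t$ is a best response to $P_t$. Thus the last member gains at most $O(\sqrt\ell)$ more than $f^0$ in expectation. ∎

### A.2. Aggregating Lists

From now on, $\mathrm D$ and $\mathrm W$ are finite. Since $\mathrm K>L$, this forces $L\ge2$. Indeed, for $L=1$ one could repeat an instance on which two concepts differ.

**Lemma A.2.** *Every twin tree on $X$ shattered by $\mathcal C$ has depth at most $m_T:=\lceil(2L+1)\mathrm W\ln(T+1)\rceil$.*

*Proof.* Associate with each node the pair $(\mathcal C_{S^0},\mathcal C_{S^1})$ given by the path to it. Let $\Sigma$ be the set of level sequences of the level-constrained twin trees whose two kinds of transcripts are realized by these two classes, respectively. Then $1\le|\Sigma|\le(T+1)^{\mathrm W}$.

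Consider a node with instance $x$ and $b\le2L$ children, whose sets are $\Sigma_1,\dots,\Sigma_b$. Its own set contains every $\Sigma_j$, and it contains $(x,\sigma)$ for every $\sigma\in\bigcap_j\Sigma_j$. No sequence in $\Sigma_j$ begins with $x$, because one of the child's classes has only one label at $x$ and $L\ge2$. Therefore
$$|\Sigma|\ge\Bigl|\bigcup_j\Sigma_j\Bigr|+\Bigl|\bigcap_j\Sigma_j\Bigr|\ge\frac1{b-1}\sum_j|\Sigma_j|\ge\Bigl(1+\frac1{2L}\Bigr)\min_j|\Sigma_j|.$$
Iterating along a path of minimizers proves the claim. ∎

We equip each expert $a$ with a nonempty family $\mathcal P$ of sets of examples that is closed under taking subsets. Unless stated otherwise, $\mathcal P$ consists of the sets realized by $\mathcal C$. The *waste* $\omega_t(a)$ is the least number of hits up to round $t$ that must be deleted so that the remaining hits form a set in $\mathcal P$. For the default family, $\omega_t(a)\le Z(a,c)$ for every $c\in\mathcal C$.

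Restricting an optimal deletion to the two parts of $[1,t]$ shows the following.

$(*)$ The hits in $(s,t]$ can be brought into $\mathcal P$ by at most $\omega_t-\omega_s$ deletions.

Let $m,\lambda\ge1$. An *$(m,\lambda)$-ledger* for two experts $a,a'$ consists of numbers $g_t\in[0,m]$, known after round $t$, and finitely supported functions $u_t:\mathcal Y\to[-\lambda,\lambda]$, known before $y_t$. Write $\Omega_t=\omega_t(a)+\omega_t(a')$ and $\tilde u=u-|u|/2$. Call the pair *short* in a round if one of its lists is not full. We require that

1. $g_t-g_{t-1}\le-u_t(y_t)+\lambda(\Omega_t-\Omega_{t-1})$;
2. $u_t\ge0$ on $A_t\cap A'_t$, and $u_t\le0$ outside $A_t\cup A'_t$;
3. $\sum_y\tilde u_t(y)\ge\frac12\mathbf 1\{A_t\ne A'_t\}-\lambda\mathbf 1\{\text{short}\}$.

A twin tree or match *fits* the two experts if all its transcripts $S^0$ lie in $\mathcal P$ and all its transcripts $S^1$ lie in $\mathcal P'$.

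**Lemma A.3.** *(a) Suppose that every fitting twin tree has depth at most $m$, where $m\ge1$. In each round with two different full lists, one can mark a label of $A_t\cup A'_t$ before seeing $y_t$, so that at most $6L(m+\Omega_t)$ of the labels $y_1,\dots,y_t$ are marked. Moreover, there is a $(6Lm,6L)$-ledger.*

*(b) If no $m$-match fits, there is a ledger whose parameters depend only on $m$, on $L$, and on $|\mathcal Y|$ when $\mathcal Y$ is finite.*

*Proof.* (a) We use a weighted majority argument (Littlestone & Warmuth, 1994). A *state* is a pair $(S,S')\in\mathcal P\times\mathcal P'$. Its rank is the largest depth of a twin tree that still fits after $S$ and $S'$ are added to its respective transcripts. Ranks lie in $[0,m]$, and pairs outside $\mathcal P\times\mathcal P'$ are given rank $-1$. To *update* a state by $y$, add $(x_t,y)$ to each side whose current list contains $y$.

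Maintain a weighted collection of states, starting with $(\emptyset,\emptyset)$ of weight $1$. Consider a round with two different full lists. Each state has a label in $A_t\cup A'_t$ whose update lowers its rank, since otherwise it would have a deeper twin tree. Let the state vote for such a label, and mark the label with the heaviest vote.

If $y_t$ is marked, replace each of its voters by an updated copy and an unchanged copy, each with a quarter of the weight. Discard copies of rank $-1$. The total weight is multiplied by at most $1-1/(4L)$.

Let $u_t$ be the indicator of the marked label, or $0$ if there is none. Put $g_0=6Lm$ and
$$g_t=\min\bigl\{6Lm,\ g_{t-1}-u_t(y_t)+6L(\Omega_t-\Omega_{t-1})\bigr\}.$$
Reset the collection whenever $g_t=6Lm$. Conditions 1–3 are immediate, so it remains to show that $g_t\ge0$.

Let $s<t$ be the time of the last reset, and let $N$ count the marked outcomes in $(s,t]$. Delete hits of both experts as in $(*)$. Follow one lineage of states, taking the unchanged copy in rounds deleted for either expert and the updated copy otherwise. This lineage stays in $\mathcal P\times\mathcal P'$, so it is updated at most $m$ times. Hence
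$$4^{-(m+\Omega_t-\Omega_s)}\le(1-1/(4L))^N.$$
It follows that $N\le6L(m+\Omega_t-\Omega_s)$, which gives $g_t\ge0$. Summing condition 1 bounds the total number of marked outcomes.

(b) If $\mathcal Y$ is infinite, a twin tree of depth $m$ becomes an $m$-match with the same transcripts when its nodes are listed in depth-first order and idle nodes are inserted. So part (a) applies. The finite case is proved in Section B.2. ∎

**Lemma A.4** (Aggregation). *Let $a$ be a random expert, and suppose that any two of its realizations have an $(m,\lambda)$-ledger. Put $\beta=10^4L\lambda$, and let $0<\eta\le1/(\beta\sqrt m)$. There is a strategy $q$ such that, on every sequence and at every time,*
$$\mathbb E_a\exp\bigl(\eta\,\mathrm{Reg}_\eta(q,a)-\beta\eta^2\omega(a)\bigr)\le2 .$$

In our applications only countably many behaviors are possible along a fixed history, so no question of measurability arises.

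*Proof.* Put $\kappa=1600L\eta^2$. Then $\kappa m\le1$, $\kappa\lambda\le\eta/6$ and $\kappa\lambda\le\beta\eta^2$. For independent copies $a,a'$, define
$$w(a)=\exp\bigl(\eta\,\mathrm{Reg}_\eta(q,a)-\kappa\lambda\,\omega(a)\bigr),\qquad\Phi=\mathbb E\bigl[w(a)\,w(a')\,e^{\kappa g(a,a')}\bigr].$$
Initially $\Phi\le e$, and always $\Phi\ge(\mathbb Ew)^2$. It therefore suffices to keep $\Phi$ from increasing.

Fix a round. Let $\mu$ be the law of $a$ reweighted by $w$, and let $\nu$ be the law of $(a,a')$ reweighted by the integrand of $\Phi$. The density of $\nu$ with respect to $\mu\otimes\mu$ lies in $[1/3,3]$.

Fix a label $y$, and abbreviate $a_t(y),a'_t(y),u_t(y)$ to $a,a',u$. Put
$$p=\tfrac12\mathbb E_\nu(a+a'),\qquad v=p(1-p),\qquad r=\mathbb E_\nu|u|.$$
The learner includes $y$ with probability
$$q=p+14\eta v-\frac\kappa{2\eta}\,\mathbb E_\nu\tilde u .$$

**This is a valid prediction.** Condition 2 gives $-3\lambda(1-p)\le\mathbb E_\nu\tilde u\le\lambda p$, so $q\in[0,1]$. Writing $\bar a=\mathbb E_\mu a$, the density bound gives
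$$v\le9\bar a(1-\bar a)\le14\,\mathbb E_\nu|a-a'|.$$
Hence $\sum_yv\le28L\,\nu(A\ne A')$. Also $\sum_yp\le L-\frac12\nu(\text{short})$. By condition 3,
$$\sum_yq\le L+\Bigl(392L\eta-\frac\kappa{4\eta}\Bigr)\nu(A\ne A')+\Bigl(\frac{\kappa\lambda}{2\eta}-\frac12\Bigr)\nu(\text{short})\le L .$$

**The potential does not increase.** If $y_t=y$, condition 1 shows that $\Phi$ is multiplied by at most $\mathbb E_\nu e^\xi$, where
$$\xi=\eta(a+a'-2q)+\eta^2q(2-a-a')-\kappa u .$$
We have $|\xi|\le1$, so $e^\xi\le1+\xi+\xi^2$. Substituting for $q$ in the first term gives
$$\xi=\eta(a+a'-2p)-28\eta^2v+\eta^2q(2-a-a')+\kappa(\mathbb E_\nu\tilde u-u).$$
Since $q\le2p+\kappa r/\eta$, we have $q(1-p)\le2v+\kappa r/\eta$. Therefore
$$\mathbb E_\nu\xi\le-24\eta^2v-\tfrac12\kappa r+2\eta\kappa r .$$
The four terms of $\xi$ have second moments at most $4\eta^2v$, $784\eta^4v^2$, $4\eta^4q(1-p)$ and $7\lambda\kappa^2r$, respectively. Thus
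$$\mathbb E_\nu\xi^2\le24\eta^2v+(16\eta^3+28\lambda\kappa)\kappa r .$$
The two bounds sum to at most $0$, because $\eta\le10^{-4}$ and $\lambda\kappa\le\eta/6$. ∎

Call $(\eta,\delta)$ *admissible* if, for some $m$ and $\lambda$, any two experts with the default family have an $(m,\lambda)$-ledger, $\eta\le1/(\beta\sqrt m)$, and $\beta\eta\le\delta\le1$. Lemmas A.2 and A.3 give two sources of admissible pairs.

- There is a pair in which both $\eta$ and $\delta$ are $\Theta(1/\sqrt{\log T})$. It remains admissible if $\delta$ is increased, up to $1$.
- If $\mathrm M<\infty$, every constant $\delta\in(0,1]$ is admissible with some constant $\eta$.

**Lemma A.5.** *Let $(\eta,\delta)$ be admissible, and let $f$ be a random strategy.*

*(a) Some strategy $q$ satisfies, on every sequence and for every $c\in\mathcal C$,*
$$\mathrm{Reg}_0(q,c)\le\frac1\eta\Bigl(\ln2-\ln\mathbb E\,e^{-\eta\,\mathrm{Reg}_\delta(f,c)}\Bigr).$$

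*(b) Let $b\ge0$ and $\pi\in(0,1]$. Suppose that $f$ works in periods and holds a class $V$ during each period, initially $\mathcal C$. Suppose that nonempty classes have ranks $r(V)\in\{0,\dots,r\}$. Assume that for every sequence, every period and every $c\in V$, one of the following occurs with conditional probability at least $\pi$.*

- *Keep: $\mathrm{Reg}_\delta(f,c)\le-\frac1\eta\ln\frac1\pi$ within the period, and the next class is $V$.*
- *Descend: $\mathrm{Reg}_\delta(f,c)\le b$ within the period, and either the game ends or the next class contains $c$ and has smaller rank.*

*Then some strategy has regret at most $(r+1)\bigl(b+\frac1\eta\ln\frac1\pi\bigr)+\frac{\ln2}\eta$.*

*Proof.* (a) Round $f$ to a random expert $a$ and apply Lemma A.4. Since $\omega(a)\le Z(a,c)$ and $\mathrm{Reg}_\eta\ge\mathrm{Reg}_0$, the exponent there is at least $\eta(\mathrm{Reg}_0(q,c)-\mathrm{Reg}_\delta(a,c))$. Apply Jensen's inequality to the rounding.

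(b) Put $\theta=\pi e^{-\eta b}$. We claim that, from the start of any period with $c\in V$, the conditional expectation of $e^{-\eta\mathrm{Reg}_\delta}$ over the remaining rounds is at least $\theta^{r(V)+1}$. Use backward induction on the starting time. In either outcome, the factor from the current period times the bound for the later periods is at least $\theta^{r(V)+1}/\pi$. This proves the claim, and part (a) completes the proof. ∎

### A.3. Upper Bound $\log^{3/2}T$

**Lemma A.6.** *For each $\alpha\in(0,1/2]$ there is a random expert $a$ such that, for every sequence, time, concept $c\in\mathcal C$ and $s\ge0$,*
$$\mathbb E\exp\bigl(\alpha\,(2Z(a,c)-sU(a,c))\bigr)\ge T^{-O(1+s)}.$$
*The implied constant does not depend on $\alpha$.*

*Proof.* The expert makes a uniformly random *guess*. This consists of a sequence $\sigma_k\in X^k$ for each $k\le\mathrm D$ and a set of at most $\mathrm D$ *special* rounds. There are $N=T^{O(1)}$ guesses.

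The expert keeps a class $V$, initially $\mathcal C$. Let $k=\mathrm D(V)$. It lists the labels $y$ for which $V_{x_t\to y}$ shatters $\sigma_k$, in the sense of Section A.1. There are at most $L$ of them, since $V$ does not shatter $(x_t,\sigma_k)$. If $V$ is empty, the list is empty. In each round the expert tosses a coin of bias $\alpha$. It replaces $V$ by $V_{x_t\to y_t}$ if the coin shows heads and the round is a hit or is special.

Compare it with an *ideal* expert that uses the same guess, coins and list rule, but updates exactly when the coin shows heads and $z_t=1$. Call the ideal run *good* if every special round has $z_t=1$ and every update occurs in a hit or in a special round.

For each outcome of the coins, some guess gives a good run. Indeed, the ideal classes do not depend on the guess. Declare special the rounds in which their dimension drops, and let $\sigma_k$ be shattered by the last class of dimension $k$. So the run is good with probability at least $1/N$.

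In a good run, the coin shows tails at every upset that is not special. Whether a round is an upset is determined before its coin is tossed. Hence a run is good and has at least $u=\lceil\ln(2N)/\alpha\rceil$ such upsets with probability at most $(1-\alpha)^u\le1/(2N)$. With probability at least $1/(2N)$, then, the ideal run is good and has $U\le\mathrm D+u$.

The ideal run ignores the coins of the rounds with $z_t=0$. Given a good run, the real expert coincides with it whenever the coins at its $Z$ wins all show tails. This has conditional probability $(1-\alpha)^Z$. For the real expert we conclude that
$$\mathbb E\bigl[(1-\alpha)^{-Z}\,\mathbf 1\{U\le\mathrm D+u\}\bigr]\ge\frac1{2N}.$$
Finally, $(1-\alpha)^{-1}\le e^{2\alpha}$ and $\alpha(\mathrm D+u)=O(\log T)$. ∎

**Lemma A.7.** *If $\mathrm D$ and $\mathrm W$ are finite, then $\mathbf R^\star(\mathcal Q,T)=O(\log^{3/2}T)$.*

*Proof.* Take an admissible pair $(\eta,1/2)$ with $\eta=\Theta(1/\sqrt{\log T})$. Lemma A.6, with $\alpha=\eta/4$ and $s=4$, gives $\mathbb Ee^{-\eta\mathrm{Reg}_{1/2}}\ge T^{-O(1)}$. Apply Lemma A.5(a). ∎

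### A.4. Upper Bound $\log T$

Assume also that $\mathrm J<\infty$, and put $m=\mathrm J+1$. The *height* of a nonempty class $V\subseteq\mathcal C$ is the largest $k$ for which it hosts an $(m,k)$-plan. Heights are smaller than $m$.

Put $n=1+(2(2L)^m)^m$. By induction on $k$, a host of an $(m,k)$-plan has a subset of size at most $(2(2L)^m)^k$ that hosts the same plan. So every nonempty class has a subset of the same height with fewer than $n$ members. Call $(c_1,\dots,c_n)\in V^n$ *rich* if $\{c_1,\dots,c_n\}$ has the same height as $V$.

**Lemma A.8.** *There is a constant $\gamma\in(0,1)$ with the following property. For every nonempty $V\subseteq\mathcal C$ and every starting round, some strategy $q_V$ satisfies*
$$\sum_{i=1}^n\mathrm{Reg}_\gamma(q_V,c_i)\le O(\log T)$$
*at all times and for all rich tuples. The implied constant is uniform in $V$.*

*Proof.* Let $k$ be the height of $V$. Draw $\sigma$ uniformly from the $T^{O(1)}$ many $(m,k)$-plans that $V$ hosts, and put
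$$\mathcal P_\sigma=\{S:V_S\text{ hosts }\sigma\}.$$
No $m$-match fits two such families, since otherwise $V$ would have height greater than $k$. By Lemma A.3(b), experts equipped with these families have ledgers with constant parameters. Lemma A.4 therefore applies to them with a constant $\beta$ and any sufficiently small constant learning rate $\gamma$. Put $\rho=1/(24Ln^3)$ and $\rho'=\rho/(nL)$, and require also that $(\beta+1)\gamma\le\rho'/2$.

**The random expert.** Draw independent experts $a^1,\dots,a^n$ from Lemma A.6, with $\alpha=\gamma\rho'/4$. Run the marking rule of Lemma A.3(a) for each pair of them, using the default families and the bound $m_T$.

Start from the average $\frac1n\sum_ia^i_t$. Add $\rho'$ at every label that lies in some but not all of the lists. If the lists are all full but not all equal, subtract $\rho$ at the marked label of the first unequal pair. Call the result $f_t$.

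This is a strategy. Its values lie in $[0,1]$, and the added mass is at most $\rho$. That mass is offset by the subtraction or by a list that is not full. Round $f$ to an expert $a$, equip $a$ with $\mathcal P_\sigma$, and let $q_V$ be the strategy given by Lemma A.4.

**Its gain.** Fix a rich tuple and a time. Put $U=\sum_iU(a^i,c_i)$ and $Z=\sum_iZ(a^i,c_i)$. Let $\bar z_t$ be the fraction of the $c_i$ that are right in round $t$, and let $\Delta$ count the rounds with $0<\bar z_t<1$.

In at least $\Delta-U-Z$ rounds, $y_t$ lies in some but not all of the lists. The number of marked outcomes, summed over all pairs, is at most $6Ln^2(m_T+Z)$. Hence
$$\sum_t\bigl(f_t(y_t)-\bar z_t\bigr)\ge\frac{Z-U}n+\rho'(\Delta-U-Z)-\frac{m_T+Z}{4n}\ge\rho'(\Delta+Z)-U-m_T.\tag{1}$$

**Its waste.** The list of $a$ lies in the union of the $n$ lists. So at most $\Delta+Z$ of its hits have $\bar z_t<1$. With probability at least $T^{-O(1)}$, independently of the $a^i$, the tuple hosts $\sigma$. In that case the examples on which the whole tuple is right form a set in $\mathcal P_\sigma$, and so $\omega(a)\le\Delta+Z$.

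Put $R=\frac1n\sum_i\mathrm{Reg}_\gamma(q_V,c_i)$. The same count of hits gives
$$\mathrm{Reg}_\gamma(q_V,a)\ge R+\sum_t\bigl(a_t(y_t)-\bar z_t\bigr)-\gamma(\Delta+Z).$$
Insert these two bounds into Lemma A.4, apply Jensen's inequality to the rounding, and use (1). We obtain
$$2\ge T^{-O(1)}\,e^{\gamma(R-m_T)}\prod_{i=1}^n\mathbb E\exp\Bigl(\gamma\bigl(\tfrac{\rho'}2Z(a^i,c_i)-U(a^i,c_i)\bigr)\Bigr).$$
Each factor in the product is at least $T^{-O(1)}$, by Lemma A.6 with $s=4/\rho'$. Thus $R\le O(\log T)$. ∎

**Lemma A.9.** *If $\mathrm D$, $\mathrm W$ and $\mathrm J$ are finite, then $\mathbf R^\star(\mathcal Q,T)=O(\log T)$.*

*Proof.* Take an admissible pair $(\eta,\gamma)$ with $\eta=\Theta(1/\sqrt{\log T})$. We apply Lemma A.5(b), with height as the rank and $\pi=1/2$.

In a period with class $V$, play $q_V$. With regret measured from the start of the period, let
$$V'=\{c\in V:\mathrm{Reg}_\gamma(q_V,c)\ge-(\ln2)/\eta\}.$$
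End the period as soon as $V'$ is empty or has smaller height than $V$. Choose the next class from $V$ and $V'$ by a fair coin. If it is empty, use empty lists from then on.

Until the period ends, $V'$ contains $n-1$ concepts, possibly repeated, that form a rich tuple together with any $c\in V$. Lemma A.8 then gives
$$\mathrm{Reg}_\gamma(q_V,c)\le O(\log T)+\frac{n\ln2}\eta=O(\log T).$$
The last round of the period adds at most $1$.

If the game ends, we have the descend outcome with $b=O(\log T)$. If $c\in V'$, choosing $V'$ gives the same outcome. If $c\notin V'$, choosing $V$ gives the keep outcome. ∎

### A.5. Upper Bounds $\sqrt{\log T}$, $\log\log T$, and $1$

**Lemma A.10.** *Suppose that $\mathrm W$, $\mathrm{LD}$, $\mathrm E$ and $\mathrm K$ are finite. Then the regret is*

*(a) $O(\sqrt{\log T})$;*

*(b) $O(\log\log T)$ if $\mathrm M<\infty$;*

*(c) $O(1)$ if $\mathrm M<\infty$ and $\mathrm{EL}<\infty$.*

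*Proof.* We again apply Lemma A.5(b).

**Ranks and short lists.** In (a) and (b), let $r(V)=\mathrm E(V)$ and $N=T^{\mathrm E}$. For each $\sigma\in X^{r(V)}$, define a list function
$$B(x)=\{y:V_{x\to y}\text{ shatters a level-constrained eluder tree with levels }\sigma\}.$$
In (c), let $r(V)=\mathrm{EL}(V)$ and $N=1$, and use the single function
$$B(x)=\{y:V_{x\to y}\text{ shatters an eluder tree of depth }r(V)\}.$$
In every case there are at most $N$ functions. Each satisfies $|B(x)|\le L-1$ whenever $|V(x)|>L$. Otherwise $L$ labels of $B(x)$, with one further label of $V(x)$ as a thorn, would give a deeper tree.

Put $d=\mathrm{LD}\ge1$ and $w=(L+1)^{r(\mathcal C)}$. Choose a constant $\varepsilon\in(0,1/10]$ such that
$$(1+\varepsilon)(1-1/\mathrm K)(1+4w\varepsilon)\le1-3\varepsilon.$$
In (a), take an admissible pair with $\eta,\delta=\Theta(1/\sqrt{\log T})$. In (b) and (c), take $\delta=\varepsilon$ and a constant $\eta$. In all cases $\delta\le\varepsilon$. Finally, let $n=\lceil C\ln(2N)\rceil$ for a sufficiently large constant $C$.

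**One period.** Let $V$ be the current class. If $|V(x_t)|\le L$, predict $V(x_t)$. Call a round *active* if $|V(x_t)|>L$ and $y_t\in V(x_t)$. The other rounds produce no upsets against $V$, so they cannot increase $\mathrm{Reg}_\delta$. From here on we count only active rounds. The period ends once every concept in $V$ has erred at least $n$ times.

We simulate three strategies, each of which ignores the inactive rounds.

- The *base strategy* comes from Lemma A.1(b). Some concept in $V$ errs at most $n$ times. So this strategy has loss at most $n+O(\sqrt n)$ and regret $O(\sqrt n)$ against all of $V$.
- The *lazy expert* $a$ uses the SOA list of its own class, which is initially $\mathcal C$. After a miss, it restricts this class to the observed example with probability $p=2d/(\varepsilon n)\le1/2$.
- The *filling strategy* runs exponential weights over the following strategies, one for each $B$: predict $B(x)$ together with a uniformly random label of $V(x)\setminus B(x)$. The loss of exponential weights is at most $1+\varepsilon$ times the best loss, plus $2\varepsilon^{-1}\ln N$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.4). The additive term is at most $\varepsilon n$.

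At the start of the period, choose one of the three uniformly at random, and follow it whenever $|V(x_t)|>L$. At the end, choose the next class by a fair coin from $V$ and
$$V'=\{c'\in V:Z(a,c')\le3\varepsilon n\}.$$

**One of the six choices is good.** Fix $c\in V$, and let $\ell$ be its number of errors in the period. Any strategy with loss $\hat\ell$ has $\mathrm{Reg}_\delta\le\hat\ell-(1-\varepsilon)\ell$.

*Case 1: $\ell>2n$.* The base strategy has $\mathrm{Reg}_\delta\le-\varepsilon n$. Keep $V$.

Now let $\ell\le2n$. With probability at least $(1-p)^{2n}\ge e^{-8d/\varepsilon}$, the lazy expert's coin shows tails in every round in which $c$ errs. Condition on this event. The expert's class then always contains $c$, and each update lowers its dimension. Thus $\mathbb EU(a,c)\le d/p=\varepsilon n/2$, and $U(a,c)\le\varepsilon n$ with probability at least $1/2$. With probability at least $p^d$, the expert updates at every upset, and then $U(a,c)\le d\le\varepsilon n$.

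We assume that $U(a,c)\le\varepsilon n$ in (a), and that $U(a,c)\le d$ in (b) and (c).

*Case 2: $c\notin V'$.* The lazy expert has $\mathrm{Reg}_\delta\le\varepsilon n-3(1-\varepsilon)\varepsilon n\le-\varepsilon n$. Keep $V$.

*Case 3: the period is completed and $r(V')=r(V)$.* Choose at most $w$ concepts of $V'$ that shatter a tree witnessing this rank, and let $B$ be the corresponding list function. Whenever all these concepts are right, $y_t\in B(x_t)$. The lazy expert misses at most $\ell+\varepsilon n$ times, and each chosen concept errs on at most $3\varepsilon n$ of its hits. Since $\ell\ge n$, the function $B$ misses at most $(1+4w\varepsilon)\ell$ times.

The random extra label repairs each miss with probability at least $1/\mathrm K$. So the filling strategy has loss at most $(1-3\varepsilon)\ell+\varepsilon n$, and hence $\mathrm{Reg}_\delta\le-\varepsilon n$. Keep $V$.

*Case 4: none of the above.* Then $c\in V'$, and either the game has ended or $r(V')<r(V)$. Descend to $V'$. In (a), use the base strategy, which has $\mathrm{Reg}_\delta\le O(\sqrt n)+2\delta n$. In (b) and (c), use the lazy expert, which has $\mathrm{Reg}_\delta\le d$.

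**Conclusion.** In (a), $\pi$ is a constant, $n=\Theta(\log T)$ and $b=O(\sqrt{\log T})$. The keep condition $\varepsilon n\ge\frac1\eta\ln\frac1\pi$ holds for large $T$. Lemma A.5(b) gives regret $O(\sqrt{\log T})$.

In (b) and (c), $\pi=\Omega(n^{-d})$ and $b=d$. The keep condition holds because $n$ exceeds a large constant. The regret is $O(\log n)$, which is $O(\log\log T)$ in (b) and $O(1)$ in (c). ∎

## B. Finite Label Spaces

In this appendix, $\mathcal Y$ is finite.

### B.1. Passing Rounds

Consider the adversaries of Lemma 3.3. An adversary's *current class* consists of the concepts that agree with its commitments so far. These are its path, or the transcripts of the winners, together with the labels of the passed rounds.

Call a tree or plan *passable* if the adversary can always label the passed rounds so that the current class still shatters the next subtree, or hosts the next subplan.

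**Lemma B.1.** *If $\mathrm{LD}$ or $\mathrm{EL}$ is infinite, there are passable trees of the corresponding kind and of every depth. If $\mathrm J$ is infinite, there are passable $(m,k)$-plans for all $m$ and $k$.*

*Proof.* **Trees.** We use the standard pigeonhole principle for trees. If the nodes of a perfect tree with $n_1+\dots+n_r$ levels are colored with $r$ colors, then some color $\chi$ contains an embedded perfect tree of the same arity with $n_\chi$ levels. This follows by induction, lowering $n_\chi$ by one for the color of the root.

Suppose that a class of dimension at least $r(n+1)$ is divided into $r$ parts. Color each internal node of a shattered tree by a part that realizes the path to the node, together with its thorn if it has one. The principle, applied with the thorns ignored, gives a monochromatic tree with $n+1$ levels. The corresponding part shatters its first $n$ levels, and so has dimension at least $n$.

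We now show by induction on $n$ that every class of sufficiently large dimension has a passable tree of depth $n$. Take the root of a sufficiently deep shattered tree, and process its non-thorn children in order. Divide the class of the current child according to its labels on the instances of the subtrees already built. The number of parts is bounded in terms of $n$, $L$ and $|\mathcal Y|$, so some part still has large dimension. Pass with the labels of that part, and apply the induction hypothesis to it.

**A Ramsey property of plans.** Since $\mathcal Y$ is finite, a plan specifies all its labels. The empty plan has the single transcript $\emptyset$. The transcripts of $(\mathcal M,\sigma_0,\sigma_1)$ are the sets $S^i\cup S$, where $S^i$ comes from a path of $\mathcal M$ and $S$ is a transcript of $\sigma_i$. A class hosts a plan exactly when it realizes all its transcripts.

Suppose that the transcripts of a plan are colored. A color *covers* another plan if every transcript of that plan is contained in a transcript of this color.

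*Claim.* For all $m,r,j$ there is an $n$ with the following property. For every $r$-coloring of the transcripts of an $(n,j)$-plan, there are integers $k_\chi\ge-1$ with $\sum_\chi(k_\chi+1)\ge j+1$ such that each color with $k_\chi\ge0$ covers an $(m,k_\chi)$-plan.

The case $j=0$ is clear. For the inductive step, consider an $(n,j+1)$-plan $(\mathcal M,\sigma_0,\sigma_1)$. Truncate $\sigma_0$ and $\sigma_1$ to the size required for $j$, giving each truncated transcript the color of a transcript that contains it. Each leaf of $\mathcal M$ induces a pair of colorings of these two plans. The number $r'$ of possible pairs is bounded independently of $n$.

If $n\ge r'm$, there is a submatch with $m$ twin nodes per path, each of whose leaves extends to a leaf of $\mathcal M$ that induces one fixed pair. To find it, start at the root and pick a pair that occurs below it. If this pair is absent below some node $m$ twin nodes further down, move to that node and try again. Each failure reduces the number of pairs that occur.

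Apply the induction hypothesis to the two colorings in the fixed pair, obtaining vectors $k^0$ and $k^1$. For color $\chi$ we may take $k_\chi=\max\{k^0_\chi,k^1_\chi\}$. If $k^0_\chi=k^1_\chi\ge0$, we may take $k_\chi=k^0_\chi+1$, by joining the two covered plans with the submatch. Whether or not the vectors are equal, the sum becomes at least $j+2$. This proves the claim.

The claim has the following consequence. Suppose that boundedly many classes host a common, sufficiently large plan, and that each class is divided into boundedly many parts. Then we can select one part of each class so that the selected parts host a common plan of any prescribed size. To see this, color each transcript by a tuple of parts that realize it.

**Passable plans.** We prove by induction on $k$ that boundedly many classes hosting a common, sufficiently large plan have a common passable $(m,k)$-plan. Truncate the top match to an $m$-match.

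Consider the classes $V_{S^0}$, over all the given classes $V$ and all paths of this match. Divide each according to its labels on the instances of the match. Select parts that host a common large plan, and apply the induction hypothesis to obtain $\sigma'_0$.

Next, divide the classes $V_{S^1}$ according to their labels on the instances of the match and of $\sigma'_0$. Obtain $\sigma'_1$ in the same way. The selected parts supply the labels for passing, so the truncated match together with $\sigma'_0$ and $\sigma'_1$ is passable. ∎

### B.2. Ledgers from Matches

*Proof of Lemma A.3(b) for finite $\mathcal Y$.* Put $Y=|\mathcal Y|$ and $\varepsilon=1/(3Y+1)$. Call a label *safe* at a history if it would increase the waste of neither expert. Consider a controller with the following moves at each history.

1. It may stop. It must do so after round $T$.
2. It may play a safe label of $A\cap A'$.
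3. If both lists are full and all labels are safe, it may name any label. With probability $1-\varepsilon$ that label is played, and otherwise a uniform label of $A\cup A'$ is played. This move scores a point if $A\ne A'$.

Let $g$ be the optimal expected future score at a history, and fix an optimal deterministic policy.

**The score is bounded.** We claim that $g\le G:=m(2L/\varepsilon)^{(2L)^m}$. Start at a history where $g$ attains its maximum $g^*$, and suppose that $g^*>G$. Since $g^*\le m+\Pr[\text{score}\ge m]\,g^*$, the policy finishes with fewer than $m$ points with probability at most $m/g^*$. Call the conditional probability of this event at a later history its *risk*.

We build a match by advancing one round at a time. Each unfinished branch, meaning one with fewer than $m$ twin nodes, carries a history of the current length that the policy can reach.

If the policy scores on none of these histories, extend each by a possible label that does not increase its risk, and add no level. Otherwise, add a level. Each scoring branch receives a twin node with lists $A,A'$. Every other unfinished branch receives an idle node, with a label of $A\cap A'$ that the policy plays with probability at least $\varepsilon/(2L)$.

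Each added level multiplies the risks by at most $2L/\varepsilon$, and at most $(2L)^m$ levels are added. All risks therefore stay below $1$. So the policy never stops on an unfinished branch, and we obtain an $m$-match. All the labels played were safe, so the match fits by $(*)$. This contradiction proves the claim.

**The ledger.** Let $\Delta(y)$ be the change in $g$ if the next label is $y$. Put $\lambda_0=(3Y+2)G$, $\lambda=2\lambda_0$, and
$$u(y)=\begin{cases}-\Delta(y)+\lambda_0\mathbf 1\{y\text{ is not safe}\},&y\in A\cup A',\\-\max\{\Delta(y),0\},&\text{otherwise.}\end{cases}$$
Then $|u|\le\lambda$, and condition 1 holds. Condition 2 holds because move 2 gives $\Delta(y)\le0$ for every safe $y\in A\cap A'$.

For condition 3, note that $\tilde u\ge-\frac32G$ everywhere. This settles the short rounds. If some label is not safe, then
$$\sum_y\tilde u(y)\ge\tfrac12(\lambda_0-G)-\tfrac32YG\ge\tfrac12.$$

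Otherwise move 3 is available. Let $P=\max_y\max\{\Delta(y),0\}$ and $Q=\max_{y\in A\cup A'}\max\{-\Delta(y),0\}$. By optimality, every label $y'$ satisfies
$$\mathbf 1\{A\ne A'\}+(1-\varepsilon)\Delta(y')-\varepsilon Q\le0 .$$
If $P>0$, let $y'$ maximize $\Delta$. If $P=0$, let $y'$ minimize $\Delta$ on $A\cup A'$. In both cases we get $Q\ge3YP+\mathbf 1\{A\ne A'\}$. Hence
$$\sum_y\tilde u(y)\ge\tfrac12Q-\tfrac32YP\ge\tfrac12\mathbf 1\{A\ne A'\}.$$
Thus $g$ and $u$ form a $(G,\lambda)$-ledger. ∎

## C. Examples

**Proposition C.1.** *For every $L\ge2$, each of the eight rates occurs with $\mathcal Y=[L+1]$.*

*Proof.* We use the inequalities
$$\mathrm D\le\mathrm W\le\mathrm M,\qquad\mathrm D\le\mathrm{LD},\qquad\mathrm E\le\mathrm{EL},\qquad\mathrm J\le\min\{\mathrm M,\mathrm{LD}\}.$$
For $\mathrm D\le\mathrm W$, write the $L+1$ labels of a Littlestone node as the union of two full lists. For $\mathrm J\le\mathrm{LD}$, note that the root of a hosted $(m,k)$-plan has at least $L+1$ labels, and each of them leaves a class that hosts an $(m,k-1)$-plan. The other inequalities are immediate.

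Put $Y_0=[L]$ and $Y_1=[L+1]\setminus\{L\}$. Write $\preceq$ for the prefix order on strings.

**Rates $0$, $1$ and $T$.** A single concept has $\mathrm K=1$. The $L+1$ constant functions have $\mathrm K=L+1$ and $\mathrm{LD},\mathrm{EL},\mathrm M\le1$. The class $[L+1]^{\mathbb N}$ has $\mathrm D=\infty$.

**Rate $\sqrt T$.** The class $Y_0^{\mathbb N}\cup Y_1^{\mathbb N}$ has $\mathrm W=\infty$. After the label $L$ or $L+1$ appears, only $L$ labels remain possible. Hence $\mathrm{LD},\mathrm{EL}\le1$.

**Rate $\log T$.** Take all functions on $\mathbb N$ that use the label $L+1$ at most once. Using this label as the thorn shows that $\mathrm E=\infty$. Every twin node has a list containing $L+1$, and a side that has received this label cannot list it again. Hence $\mathrm M\le2$.

**Rate $\log\log T$.** The instances are the strings over $[L]$. For each such string $u$, put $c_u(x)=y$ if $xy\preceq u$. Put $c_u(u)=L+1$, and put $c_u(x)=1$ in all other cases. The tree of strings shows that $\mathrm{EL}=\infty$.

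Each concept uses $L+1$ only once, so $\mathrm{LD}\le1$ and $\mathrm M\le2$. On $s$ instances the class has $O(s)$ restrictions, whereas a level-constrained eluder tree of depth $s$ requires at least $L^s$. Hence $\mathrm E<\infty$.

**Rate $\sqrt{\log T}$.** The instances are the strings over $[L+1]$. For $i\in\{0,1\}$ and a string $u$, put $c^i_u(x)=y$ if $xy\preceq u$ and $y\in Y_i$. Put $c^i_u(x)=1$ otherwise. Call this class $\mathcal B$.

List the strings of length less than $m$ in depth-first order. Use the lists $Y_0,Y_1$ at the twin nodes and the label $1$ at the idle nodes. This gives an $m$-match with realizable transcripts, so $\mathrm M=\infty$.

As in the $\sqrt T$ example, $\mathrm{LD},\mathrm{EL}\le1$. On $s$ instances there are $O(s)$ restrictions. A level-constrained twin tree of depth $s$ requires at least $L^s$, as one sees by following only the lists $A^0$. Hence $\mathrm W<\infty$.

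**Rate $\log^{3/2}T$.** Take one copy of the domain of $\mathcal B$, called a *block*, for each binary string $b$. A concept chooses a binary string $v$. On each block $b$ with $bi\preceq v$, it equals some $c^i_u$, where $u$ may depend on $b$. On all other blocks it equals $1$. Placing the preceding match on the blocks with $|b|<m$ gives a hosted $(m,m)$-plan. Hence $\mathrm J=\infty$.

It remains to show that $\mathrm W<\infty$. Deleting levels from a shattered level-constrained twin tree, and keeping one child of each deleted node, leaves a shattered tree. So each block occurs on at most $\mathrm W(\mathcal B)$ levels. It suffices to rule out a tree with three levels in distinct blocks $b_1,b_2,b_3$.

In block $b$, the label $L$ forces $b0\preceq v$, and the label $L+1$ forces $b1\preceq v$. Both labels occur at every twin node, and each of its two lists contains at least one of them.

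Let $i<j$. Following the edge $L$ at level $i$ shows that $b_j$ is comparable with $b_i0$. Following the edge $L+1$ shows that $b_j$ is comparable with $b_i1$. Thus $b_j\preceq b_i$, and so $b_3\prec b_2\prec b_1$.

Now follow an edge that forces $b_1\preceq v$ for side $0$, and then an edge that forces $b_2\preceq v$ for side $1$. For both sides, $v$ then leaves $b_3$ in the same direction. One of the labels $L$ and $L+1$ is therefore impossible for both sides at the third level, a contradiction. ∎
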